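\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\obj}{\mathcal{J}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\win}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\supn}[1]{\|#1\|_\infty}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

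\title{Multi-level Monte Carlo minimisation of the conditional-value-at-risk for generic significance and reference design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding, to accuracy $\epsilon$, the design that minimises a penalised Conditional-Value-at-Risk (CVaR), when the model output is not assumed to have a density and a sample of accuracy $s$ costs $s^{-\gamma}$.
The significance of the CVaR and the reference design in the penalty are chosen by the user, and we ask whether a generic choice of the two can take the place of a density.
We show that it can, provided that both are generic.
If they are drawn from windows of which the narrower has width $\sigma$, then for convex models and $\gamma<1$ the optimal total cost is of exact order $\epsilon^{-2}\max(\sigma,\epsilon)^{-\gamma}$.
Every fixed window thus gives the canonical Multi-Level Monte Carlo (MLMC) cost $\epsilon^{-2}$, whereas fixing either parameter raises the cost of every algorithm to $\epsilon^{-2-\gamma}$.
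We determine the exponents in these two situations for all $\gamma>0$.
The main tool is a variance inequality for differences of convex functions.
It shows that the level-wise errors of the unsmoothed MLMC objective decay even when the level-wise variances of its gradient do not.
\end{abstract}

\noindent{\small\textbf{Keywords ---} Multilevel Monte Carlo Methods, CVaR, Optimisation Under Uncertainty, Smoothed Analysis, Complexity Lower Bounds.}

\section{Introduction}

A design computed from a differential model often has to perform well under inputs that are known only in distribution.
Risk-averse optimisation meets this need by minimising a tail statistic of an output Quantity of Interest (QoI), commonly the CVaR \cite{RU}.
Every sample of the QoI requires a numerical solve, so the cost depends mainly on how many samples must be computed on fine meshes.
The MLMC method \cite{Giles} moves most samples to coarse meshes, and in the best case computes a mean to accuracy $\epsilon$ at cost $O(\epsilon^{-2})$.

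Ganesh and Nobile \cite{GN} applied this method to the problem
\begin{equation}\label{eq:problem}
\obj^*=\min_{\theta,z}\left\{\obj(\theta,z):=\theta+\frac{\E[(Q(z)-\theta)^+]}{1-\tau}+\kappa|z-z_{ref}|^2\right\},
\end{equation}
where $Q(z)$ is the random QoI at the design $z$, $\tau$ is the significance and $z_{ref}$ is a reference design.
The gradient of $\obj$ contains the indicator $\ind_{Q\ge\theta}$, which is poorly suited to MLMC.
They avoid it by differentiating spline interpolants of parametric expectations, and they alternate exact minimisation in $\theta$ with gradient steps in $z$.
They assume that $Q(z)$ has a density at every design, prove linear convergence for strongly convex $\obj$ with Lipschitz gradient, and observe a total cost of order $\epsilon^{-2}$ in experiments.

Related methods also rely on a density.
Smoothing and interpolation require a regular one \cite{GNR,KN,AGKN}, and selective refinement requires one that is bounded near the threshold \cite{EHM,HST}.
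Densities are likewise assumed in multi-level stochastic approximation of quantiles \cite{CFLP} and in a recent analysis of non-smooth sample average problems \cite{CFTZ}.
Multi-level gradient methods work with approximate gradients that converge in the level \cite{MNT,HWCH,PJ}, as happens for smooth risk-measures \cite{BGSV}.
The closest result that we know without such hypotheses is that of Sinha and Chakrabarty \cite[Theorem~4]{SC}.
In their best regime, an MLMC objective of cost $O(\delta^{-2}|\log\delta|)$ has a $\delta$-optimal minimiser.
Under strong convexity, this gives an $\epsilon$-accurate design at cost $O(\epsilon^{-4}|\log\epsilon|)$.

The density is needed at the optimal design, which is unknown.
Moreover, minimising a tail statistic can concentrate the output, so the optimum may be the one design at which the density fails to exist.
On the other hand, the inputs $\tau$ and $z_{ref}$ of problem~\eqref{eq:problem} are modelling choices whose last digits rarely matter.
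We therefore ask: \emph{can a generic choice of $\tau$ and $z_{ref}$ replace all regularity assumptions on the law of the QoI?}
To our knowledge, this question has not been considered before.

We answer it with three results.
First, on average over a window of parameters $(\tau,z_{ref})$, a level with error $s_l$ and $N_l$ samples contributes only $O(s_l/N_l)$ to the optimality gap of the MLMC minimiser.
This holds without a density, without convergence of the sensitivities and for weakly convex models.
Second, for convex models, a continuation algorithm turns this estimate into a bound on the total cost of all model evaluations.
Third, we prove matching lower bounds for all adaptive sampling algorithms.
They show in particular that averaging over only one of the two parameters leaves the worst-case exponent unchanged.

The formulation is an instance of smoothed analysis \cite{ST}.
It is suited to problem~\eqref{eq:problem} because, after a change of variables, $(\tau,z_{ref})$ enters as a linear perturbation in all the unknowns.
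The stabilising effect of random linear perturbations, and the smoothness of the averaged optimal value, are known from online learning \cite{KV,ALST,SN}.
Those arguments measure each summand by its Lipschitz constant.
For the MLMC corrections of the CVaR this constant is of order one on every level, so they give no multi-level gain.
Our new ingredient is Lemma~\ref{lem:variance}, in which the supremum norm of the correction appears.
It is related to the reverse Poincar\'e inequality for convex functions \cite{SS}.
Replacing a maximum by a Gibbs average, as we do when applying it, is familiar from entropic optimal transport \cite{Del}.

Section~\ref{sec:problem} sets out the model and states the main theorem.
Section~\ref{sec:error} analyses the MLMC objective, and Section~\ref{sec:algorithm} gives the algorithm and its cost.
The lower bounds are proved in Section~\ref{sec:lower}.

\section{Problem formulation}\label{sec:problem}

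The design space is $Z=[-1,1]^d$, and $\kappa>0$ is fixed.
We write $|\cdot|$ for the Euclidean norm and $\supn{\cdot}$ for the supremum norm of a function on its domain.
The QoI $Q(\cdot,\omega)$ and its approximations $Q_l(\cdot,\omega)$, $l\ge0$, are random continuous functions on $Z$.
One evaluation of $Q_l$ costs $2^{\gamma l}$, where $\gamma>0$.
The error analysis of Section~\ref{sec:error} uses only the following assumption.

\begin{assumption}\label{as:general}
\begin{enumerate}
\item[(i)] There is a random variable $K\ge0$ with $\E[K^2]<\infty$ such that, almost surely, every $Q_l$ is $K$-Lipschitz and every $Q_l+\frac K2|\cdot|^2$ is convex.
\item[(ii)] $\E[\supn{Q}^2]<\infty$ and $\E[\supn{Q_l-Q}^2]\le4^{-l}$ for all $l$.
\end{enumerate}
\end{assumption}

\noindent The complexity results concern a subclass, in which $K=1$.

\begin{assumption}\label{as:convex}
Almost surely, $Q$ and all $Q_l$ are convex and $1$-Lipschitz, $\supn{Q}\le1$ and $\supn{Q_l-Q}\le2^{-l}$.
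\end{assumption}

Levels are indexed by their accuracy, so $\gamma$ is the cost rate divided by the strong convergence rate.
For example, a time-stepping scheme of strong order one has $\gamma=1$.
Planar finite elements with QoI error $O(h^{2k})$ and a linear-cost solver have $\gamma=1/k$.

We abbreviate $a=1-\tau$, $r=z_{ref}$ and $p=(\tau,r)$.
Let $q_s(z)$ be the $s$-quantile of $Q(z)$.
Whether or not $Q(z)$ has atoms, $q_\tau(z)$ minimises $\obj(\cdot,z)$, and the reduced objective is \cite{RU}
\[
J(z):=\min_{\theta\in\R}\obj(\theta,z)=c_\tau(z)+\kappa|z-r|^2,\qquad c_\tau(z)=\frac1a\int_\tau^1q_s(z)\,ds.
\]
Under Assumption~\ref{as:convex} the CVaR $c_\tau$ is convex.
Hence $J$ has a unique minimiser $z^*=z^*(p)$ in $Z$, and
\begin{equation}\label{eq:growth}
\gap(z):=J(z)-J(z^*)\ge\kappa|z-z^*|^2.
\end{equation}

Fix $\alpha\in(0,1/4]$.
A \emph{window} is a set $\win=I\times B$, where $I\subset[\alpha,1-\alpha]$ is a closed interval of length $\sigma_\tau$ and $B\subset[-\frac12,\frac12]^d$ is a closed axis-parallel cube of side $\sigma_z$.
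Either width may be zero, in which case that parameter is fixed.
We set
\[
\sigma:=\min(\sigma_\tau,\sigma_z),
\]
and denote by $\avg{\cdot}$ the uniform average over $p\in\win$.

An algorithm is told $p$, $\win$ and the constants of the problem, and has access to independent scenarios $\omega_1,\omega_2,\dots$ through queries alone.
The query $(i,l,z)$ costs $2^{\gamma l}$ and returns $Q_l(z,\omega_i)$ together with a subgradient in $z$.
Queries may be randomised and adaptive, and may revisit a scenario at other levels and designs.
Selective refinement is therefore allowed.
Other computations are free.
We define $\Comp(\epsilon,\win)$ as the infimum of all $T$ for which some algorithm always spends at most $T$ and returns $\hat z$ with
\[
\avg{\Prob\big(|\hat z-z^*(p)|>\epsilon\big)}\le\tfrac1{10}
\]
for every model satisfying Assumption~\ref{as:convex}.
The model is thus fixed before $p$ is drawn.
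The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, $\alpha$, $\kappa$ and $\gamma$.

\begin{theorem}\label{thm:main}
There is $\epsilon_0=\epsilon_0(\alpha,\kappa)>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, with
\[
\Lambda:=\epsilon^{-2}\max(\sigma,\epsilon)^{-\gamma}+\epsilon^{-2\gamma}.
\]
\begin{enumerate}
\item[(i)] For every $\gamma>0$ and every window, $\Comp(\epsilon,\win)\gtrsim\Lambda$.
\item[(ii)] For $\gamma<1$ and every window, $\Comp(\epsilon,\win)\asymp\epsilon^{-2}\max(\sigma,\epsilon)^{-\gamma}$.
\item[(iii)] For $\sigma>0$, $\Comp(\epsilon,\win)\lesssim C_\sigma\Lambda$, where $C_\sigma$ does not depend on $\epsilon$, with an additional factor $|\log\epsilon|^2$ if $\gamma=1$.
\item[(iv)] For $\sigma\le\epsilon$, $\Comp(\epsilon,\win)\lesssim\Lambda$, with an additional factor $|\log\epsilon|^3$ if $\gamma=2$.
\end{enumerate}
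\end{theorem}
\begin{proof}
Part (i) is proved in Section~\ref{sec:lower}, and the upper bounds in Section~\ref{sec:hierarchy}.
\end{proof}

Table~\ref{tab:rates} lists the resulting orders for a fixed window as $\epsilon\to0$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & $\gamma<1$ & $1<\gamma<2$ & $\gamma>2$\\
\midrule
$\tau$ and $z_{ref}$ both averaged & $\epsilon^{-2}$ & $\epsilon^{-2\gamma}$ & $\epsilon^{-2\gamma}$\\
One or both fixed & $\epsilon^{-2-\gamma}$ & $\epsilon^{-2-\gamma}$ & $\epsilon^{-2\gamma}$\\
\bottomrule
\end{tabular}
\caption{Exact order of the cost of an $\epsilon$-accurate design}
\label{tab:rates}
\end{table}

\paragraph{Remark 1.}
Generic parameters do not restore the density.
Let $d=1$ and $Q(z)=\zeta z$, with $\zeta$ uniform on $[-1,1]$.
Then $c_\tau(z)=\tau|z|$, so the optimum is $(\theta^*,z^*)=(0,0)$ whenever $|r|\le\tau/(2\kappa)$, and $Q(z^*)$ is constant.
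If $Q_l=Q+(-2)^{-l}$, the level-wise differences of $\ind_{Q_l\ge\theta^*}\partial_zQ_l$ at $z^*$ have variance $1/3$ for every $l$.
Theorem~\ref{thm:main} therefore cannot be derived from variance decay of the gradient at the optimum.

\section{Error analysis of the MLMC objective}\label{sec:error}

In this section Assumption~\ref{as:general} holds and $\sigma>0$.
Let $\Theta$ be a compact interval that contains $q_\tau(z)$ for all $z\in Z$ and $\tau\in[\alpha,1-\alpha]$.
A hierarchy consists of levels $l_0\le l\le L$ and sample sizes $N_l$.
On $\Theta\times Z$ we define
\[
u_{l_0}=(Q_{l_0}-\theta)^+,\qquad u_l=(Q_l-\theta)^+-(Q_{l-1}-\theta)^+\quad(l>l_0).
\]
With mutually independent copies $u_{l,i}$ of $u_l$, the MLMC objective and its reduced form are
\begin{equation}\label{eq:surrogate}
\hat\obj(\theta,z)=\theta+\frac1a\sum_{l=l_0}^L\frac1{N_l}\sum_{i=1}^{N_l}u_{l,i}(\theta,z)+\kappa|z-r|^2,\qquad
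\hat J(z)=\min_{\theta\in\Theta}\hat\obj(\theta,z).
\end{equation}
This is the estimator used in \cite{GN}, taken before interpolation.
It is piecewise linear in $\theta$, so $\hat J(z)$ is obtained exactly by sorting the samples.
It is in general not convex.

We separate the dependence on $p$ from the dependence on the samples.
For $V\in C(\Theta\times Z)$, put
\[
H_V=V+a\big(\theta+\kappa|z-r|^2\big),\qquad F=\E[(Q-\theta)^+],\qquad W_l=\frac1{N_l}\sum_{i=1}^{N_l}\big(u_{l,i}-\E[u_l]\big).
\]
Neither $F$ nor $W_l$ depends on $p$, and by telescoping
\begin{equation}\label{eq:split}
a\obj=H_F,\qquad \Big\|a\hat\obj-H_F-\sum_{l=l_0}^LW_l\Big\|_\infty\le2^{-L}.
\end{equation}

\subsection{A relative accuracy condition}

In \cite{GN}, the gradient error is kept below a fraction of the gradient norm.
We use an analogue for function values.
For continuous functions $H$ and $\hat H$ on a compact set and $\eta\in(0,1)$, write $\gap_H=H-\min H$.
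Let $\D_\eta(\hat H,H)$ be the smallest number $D$ such that, for some constant $c$,
\begin{equation}\label{eq:sandwich}
(1-\eta)\gap_H-D\le\hat H-c\le(1+\eta)\gap_H+D\quad\text{everywhere}.
\end{equation}
This number is non-negative, positively homogeneous in $(\hat H,H)$, and $1$-Lipschitz in $\hat H$ for the supremum norm.

\begin{lemma}\label{lem:defect}
\begin{enumerate}
\item[(a)] $\D_\eta(H+W,H)=\frac\eta2\big[2\min H-\min(H+W/\eta)-\min(H-W/\eta)\big]$.
\item[(b)] Every minimiser $\hat w$ of $\hat H$ satisfies $\gap_H(\hat w)\le4\D_{1/2}(\hat H,H)$.
\item[(c)] On $\Theta\times Z$, minimising both functions over $\theta$ does not increase $\D_\eta$.
\item[(d)] $\D_{1/2}(\hat H,H)\le\D_{1/6}(\hat H,\tilde H)+3\D_{1/6}(\tilde H,H)$ for every continuous $\tilde H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m_\pm=\max(\pm W-\eta\gap_H)=\eta[\min H-\min(H\mp W/\eta)]$.
The left-hand side of (a) is $\min_c\max(m_+-c,\,m_-+c)=(m_++m_-)/2$.
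Eq.~\eqref{eq:sandwich} implies $|\min\hat H-c|\le D$, which gives (b).
Minimising Eq.~\eqref{eq:sandwich} over $\theta$ gives (c).

For (d), let $D_1=\D_{1/6}(\tilde H,H)$ and $D_2=\D_{1/6}(\hat H,\tilde H)$.
The bound on the minimum used for (b) shows that $|\gap_{\tilde H}-\gap_H|\le\frac16\gap_H+2D_1$.
For a suitable $c$, therefore,
\[
|\hat H-c-\gap_H|\le\tfrac16\gap_{\tilde H}+D_2+\tfrac16\gap_H+2D_1\le\tfrac{13}{36}\gap_H+\tfrac73D_1+D_2.\qedhere
\]
\end{proof}

\subsection{A variance inequality for differences of convex functions}

By Lemma~\ref{lem:defect}(a), we need to bound a second difference of the optimal value.
After regularisation, the corresponding second derivative is a variance.
The next lemma bounds this variance by the divergence of a small vector field.

\begin{lemma}\label{lem:variance}
Let $\mathcal W\subset\R^n$ be finite, let $V:\mathcal W\to\R$ be arbitrary, and let $t>0$.
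For $y\in\R^n$, let $\pi_y$ be the probability measure on $\mathcal W$ proportional to $\exp((y\cdot w-V(w))/t)$, and denote means under $\pi_y$ by a bar.
For $i=1,2$, let $f_i:\mathcal W\to\R$ and $g_i:\mathcal W\to\R^n$ satisfy
\[
B_i(w,w'):=f_i(w)-f_i(w')-g_i(w')\cdot(w-w')\ge0\quad\text{for all }w,w'\in\mathcal W.
\]
If $u=f_1-f_2$ and $|u|\le e$, then
\[
\Var_{\pi_y}(u)\le t\,\dive_yX,\qquad X:=(3e+\bar u)\,\bar g_1+(3e-\bar u)\,\bar g_2.
\]
\end{lemma}
\begin{proof}
Every function $f$ on $\mathcal W$ satisfies $t\,\partial_{y_k}\bar f=\Cov(f,w_k)$.
Let $w$ and $w'$ be independent with law $\pi_y$, and write $\E_y$ for their expectation.
Then
\begin{equation}\label{eq:bregman}
\E_y[B_i]=\sum_k\Cov(g_{i,k},w_k)=t\dive\bar g_i.
\end{equation}
Put $g=g_1-g_2$, so that $u(w)-u(w')=g(w')\cdot(w-w')+B_1-B_2$.
We multiply this identity by $u(w)-\bar u$ and take expectations.
The terms $u(w')$ and $g(w')\cdot w'$ drop out by independence, which leaves
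\begin{align*}
\Var_{\pi_y}(u)&=t\,\bar g\cdot\nabla\bar u+\E_y\big[(u(w)-\bar u)(B_1-B_2)\big]\\
&=t\dive(\bar u\,\bar g)+\E_y\big[(u(w)-2\bar u)(B_1-B_2)\big].
\end{align*}
The second line uses Eq.~\eqref{eq:bregman}.
Since $B_i\ge0$, the last expectation is at most $3e\,\E_y[B_1+B_2]=3et\dive(\bar g_1+\bar g_2)$.
\end{proof}

To apply the lemma, we introduce the coordinates
\[
w=(v,z),\quad v=\theta+\kappa|z|^2,\qquad y(p)=(-a,\;2\kappa a\,r)\in\R^{1+d},
\]
with components numbered $0,\dots,d$.
In these coordinates $H_V=V-y(p)\cdot w+a\kappa|r|^2$.
Thus $\tau$ and $r$ together perturb the problem linearly in all $d+1$ unknowns.
We define
\[
\A(V)=\avg{\max_{\Theta\times Z}\big(y(p)\cdot w-V\big)},\qquad
\Gamma=\frac1{\sigma_\tau}+\frac{d\,(2+K/\kappa)}{\alpha\,\sigma_z}.
\]
The functional $\A$ is convex and $1$-Lipschitz on $C(\Theta\times Z)$.

\begin{lemma}\label{lem:second}
Almost surely, for all $V\in C(\Theta\times Z)$, all $\lambda>0$ and all $l\ge l_0$,
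\[
\A(V+\lambda u_l)+\A(V-\lambda u_l)-2\A(V)\le12\,\lambda^2\,\Gamma\supn{u_l}.
\]
\end{lemma}
\begin{proof}
The function
\[
f_1(w)=(Q_l-\theta)^++\tfrac K2|z|^2=\max\big\{Q_l(z)+(\tfrac K2+\kappa)|z|^2-v,\ \tfrac K2|z|^2\big\}
\]
is convex on $\R\times Z$.
Define $f_2$ in the same way from $Q_{l-1}$, or as $\frac K2|z|^2$ if $l=l_0$.
Then $u_l=f_1-f_2$.
When $z$ is in the interior of $Z$, the subgradients of $f_i$ satisfy $|g_{i,0}|\le1$ and $|g_{i,k}|\le2(K+\kappa)$ for $k\ge1$.

Let $\mathcal W$ be a finite set of points of $\Theta\times Z$ with $z$ in the interior of $Z$, written in the coordinates $w$.
For $t>0$, set
\[
\varphi(s)=\avg{t\log\sum_{w\in\mathcal W}\exp\big((y(p)\cdot w-V(w)-su_l(w))/t\big)}.
\]
Lemma~\ref{lem:variance}, applied to $V+su_l$ with $e=\supn{u_l}$, gives
\[
\varphi''(s)=t^{-1}\avg{\Var(u_l)}\le\avg{(\dive X)(y(p))},\qquad |X_0|\le6e,\quad|X_k|\le12e(K+\kappa)\ \ (k\ge1).
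\]
With $Y(\tau,r)=X(y(\tau,r))$, the chain rule gives
\[
(\dive X)(y(p))=\partial_\tau Y_0+\frac1a\sum_{k=1}^d\Big(\partial_{r_k}(r_kY_0)-Y_0+\frac1{2\kappa}\partial_{r_k}Y_k\Big).
\]
We average each derivative first over the variable in which it is taken.
Since $|r_k|\le\frac12$, $\sigma_z\le1$ and $a\ge\alpha$, we obtain
\[
\varphi''(s)\le\frac{12e}{\sigma_\tau}+\frac d{\alpha\sigma_z}\Big(6e+6e+\frac{12e(K+\kappa)}\kappa\Big)=12e\Gamma.
\]
Hence $\varphi(\lambda)+\varphi(-\lambda)-2\varphi(0)\le12\lambda^2e\Gamma$.
As $t\to0$, the integrand of $\varphi$ converges uniformly to the maximum over $\mathcal W$.
Letting $\mathcal W$ increase to a dense subset of $\Theta\times Z$ proves the claim.
\end{proof}

\subsection{Error bound for the MLMC minimiser}

Lemma~\ref{lem:second} is uniform in $V$, which need not be convex.
We can therefore add the samples one at a time.

\begin{proposition}\label{prop:levels}
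Let $\mathcal L\subset\{l_0,\dots,L\}$ and $W=\sum_{l\in\mathcal L}W_l$.
For every deterministic $V\in C(\Theta\times Z)$ that does not depend on $p$,
\[
\E\avg{\D_\eta(H_V+W,H_V)}\le\frac{24}\eta\sum_{l\in\mathcal L}\frac{\E[\Gamma\supn{u_l}]}{N_l}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:defect}(a), the left-hand side equals $\frac\eta2\E[\A(V+W/\eta)+\A(V-W/\eta)-2\A(V)]$.
Let $u'_{l,i}$ be independent copies of the $u_{l,i}$, and let $\varsigma_{l,i}$ be independent uniform signs.
By Jensen's inequality, the symmetry of $u_{l,i}-u'_{l,i}$ and the convexity of $\A$,
\[
\E\,\A\Big(V\pm\frac W\eta\Big)\le\E\,\A\Big(V+\sum_{l,i}\varsigma_{l,i}\frac{u_{l,i}-u'_{l,i}}{\eta N_l}\Big)\le\E\,\A\Big(V+\sum_{l,i}\varsigma_{l,i}\frac{2u_{l,i}}{\eta N_l}\Big).
\]
Condition on everything except one sign $\varsigma_{l,i}$, and apply Lemma~\ref{lem:second} with $\lambda=2/(\eta N_l)$.
This shows that removing the corresponding summand lowers the last expectation by at most $24\,\E[\Gamma\supn{u_l}]/(\eta N_l)^2$.
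Removing all summands in turn gives
\[
\E\,\A(V\pm W/\eta)-\A(V)\le\frac{24}{\eta^2}\sum_{l\in\mathcal L}\frac{\E[\Gamma\supn{u_l}]}{N_l}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gap}
Let Assumption~\ref{as:general} hold, let $\sigma>0$ and $l_0=0$, and let $(\hat\theta,\hat z)$ be any measurable choice of global minimiser of $\hat\obj$ on $\Theta\times Z$.
Then
\[
\E\avg{\obj(\hat\theta,\hat z)-\obj^*}\le\frac4\alpha\,2^{-L}+C\Big(\frac1{\sigma_\tau}+\frac d{\sigma_z}\Big)\sum_{l=0}^L\frac{2^{-l}}{N_l},
\]
where $C$ depends only on $\alpha$, $\kappa$, $\Theta$, $\E[K^2]$ and $\E[\supn Q^2]$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:defect}(b), Eq.~\eqref{eq:split} and Proposition~\ref{prop:levels} with $V=F$ and $\eta=\frac12$, the left-hand side is at most
\[
\frac4\alpha\Big(2^{-L}+48\sum_{l=0}^L\frac{\E[\Gamma\supn{u_l}]}{N_l}\Big).
\]
For $l\ge1$ we have $\supn{u_l}\le\supn{Q_l-Q_{l-1}}$, whose $L^2$ norm is at most $3\cdot2^{-l}$.
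Also $\supn{u_0}\le\supn{Q_0}+\max_\Theta|\theta|$.
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\paragraph{Remark 2.}
The content of the theorem is the factor $2^{-l}$.
This is the decay that the level-wise variance of an indicator has under a bounded density and almost sure error bounds.
With errors bounded only in $L^2$, as here, a bounded density guarantees just $2^{-2l/3}$ \cite{Avi}.

\paragraph{Remark 3.}
For a fixed model and $\gamma<1$, take $L=m$ and $N_l=\lceil2^{m-l(1+\gamma)/2}\rceil$.
An evaluation of $\hat J$ then costs $O(2^m)$, and the optimality gap $G_m$ satisfies $\E\avg{G_m}=O(2^{-m})$.
Hence $\E\avg{\sum_mm^{-2}2^mG_m}<\infty$.
For Lebesgue-almost every $(\tau,z_{ref})$ in the window, it follows that $G_m=o(m^22^{-m})$ almost surely.

\section{Continuation algorithm and cost analysis}\label{sec:algorithm}

Theorem~\ref{thm:gap} does not count the evaluations needed to minimise the non-convex function $\hat J$.
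We now account for them, under Assumption~\ref{as:convex} and with $\Theta=[-2,2]$.

\subsection{Optimisation algorithm}

As in \cite{CHNST,GN}, the hierarchy grows with the iterations.
Each iteration uses a bounded number of designs, placed in a region that follows the shape of the sublevel sets of $J$.
Affine rescaling of this kind is classical in convex optimisation with function values \cite{NY}.

Let $\Delta S=S-S$ denote the difference set of $S$.
Put $t_0=2+3\kappa d$, so that $\gap\le t_0$ on $Z$, and $t_m=2^{-m}t_0$.
Let $M$ be the first index with $t_M\le\kappa\epsilon^2$, and let $\rho=2^{-13}d^{-2}$.

\medskip
\noindent\textbf{Algorithm 1.} Set $z_0=0$ and $U_0=\Delta Z$. For $m=0,\dots,M-1$:
\begin{enumerate}
\item Choose a maximal $\rho$-separated subset of $z_m+U_m$ in the norm with unit ball $U_m$. Let $\net_m$ be its intersection with $Z$.
\item Draw fresh samples, and evaluate the reduced objective $\hat J_m$ of Eq.~\eqref{eq:surrogate} on $\net_m$.
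\item Let $z_{m+1}$ minimise $\hat J_m$ on $\net_m$, and set $\mathcal G_m=\{z\in\net_m:\hat J_m(z)\le\hat J_m(z_{m+1})+t_m/8\}$.
\item Set $U_{m+1}=32d\,\Delta(\conv\mathcal G_m)$.
\end{enumerate}
Return $z_M$. If some $U_m$ has empty interior or some $\net_m$ is empty, stop and return $z_m$.
\medskip

A comparison of volumes gives $\#\net_m\le(1+2/\rho)^d$.
We measure the error of iteration $m$ by
\[
R_m=\min_{c\in\R}\max_{z\in\net_m}\Big(|\hat J_m(z)-c-\gap(z)|-\tfrac12\gap(z)\Big)^+\le\D_{1/2}(\hat J_m,J),
\]
with $R_m=0$ if the algorithm has already stopped.

\begin{lemma}\label{lem:algorithm}
If $R_m\le t_m/32$ for all $m<M$, then Algorithm~1 does not stop early and $|z_M-z^*|\le\epsilon$.
\end{lemma}
\begin{proof}
For $t>0$, the set $S(t)=\{z\in Z:\gap(z)\le t\}$ is a convex body.
Contracting towards $z^*$ shows that $\Delta S(\lambda t)\subset\lambda\Delta S(t)$ for $\lambda\ge1$.
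We prove by induction that
\begin{equation}\label{eq:invariant}
z_m\in S(t_m),\qquad\Delta S(t_m)\subset U_m\subset32d\,\Delta S(t_m).
\end{equation}
This holds for $m=0$, and for $m=M$ it proves the lemma by Eq.~\eqref{eq:growth}.

Assume Eq.~\eqref{eq:invariant} and put $s=t_m/32$.
By John's theorem, there are a point $x$ and an ellipsoid $O$ centred at the origin with $x+O\subset S(s)\subset x+dO$.
Then $U_m\subset2^{11}d^2O$, that is, $\rho U_m\subset\frac14O$.
Since $S(s)\subset z_m+U_m$, every point of $x+\frac34O$ differs from a point of the separated set by an element of $\frac14O$.
That point lies in $x+O$, and hence in $\net_m\cap S(s)$.
Comparing support functions, we find
\begin{equation}\label{eq:hull}
x+\tfrac12O\subset\conv(\net_m\cap S(s)).
\end{equation}

On $\net_m$ we have $\frac12\gap-s\le\hat J_m-c\le\frac32\gap+s$ for some $c$.
In particular, $-s\le\hat J_m(z_{m+1})-c\le\frac52s$.
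As $t_m/8=4s$, it follows that
\[
\net_m\cap S(s)\subset\mathcal G_m\subset S(15s)\subset S(t_{m+1}).
\]
This gives $z_{m+1}\in S(t_{m+1})$ and $U_{m+1}\subset32d\,\Delta S(t_{m+1})$.
Finally, Eq.~\eqref{eq:hull} gives $U_{m+1}\supset32dO\supset16\,\Delta S(s)\supset\Delta S(t_{m+1})$.
\end{proof}

\subsection{Error control within an iteration}

Proposition~\ref{prop:levels} would charge the coarsest level $1/(\sigma N_{l_0})$, which is too much for the sharp dependence on $\sigma$.
Exact minimisation in $\theta$ removes the factor $1/\sigma$.

\begin{lemma}\label{lem:coarse}
Let $\tilde J(z)=\min_{\theta\in\Theta}(\obj+W_{l_0}/a)(\theta,z)$.
For every $p\in\win$, every $z\in Z$ and every $l>l_0$,
\[
\E\big[\D_{1/6}(\tilde J,J)\big]\lesssim N_{l_0}^{-1},\qquad
\E\Big[\max_{\theta\in\Theta}|W_l(\theta,z)|\Big]\lesssim2^{-l}N_l^{-1/2}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:coarse}.
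\end{proof}

We obtain two bounds on $R_m$.
First let $\sigma>0$.
We condition on $W_{l_0}$ and apply Proposition~\ref{prop:levels} with $V=F+W_{l_0}$, $\eta=\frac16$ and $\mathcal L=\{l_0+1,\dots,L\}$.
Here $\Gamma\lesssim1/\sigma$.
By Eq.~\eqref{eq:split} and Lemma~\ref{lem:defect}(c), this bounds $\E\avg{\D_{1/6}(\hat J_m,\tilde J)}$.
Lemmas~\ref{lem:defect}(d) and~\ref{lem:coarse} then give
\begin{equation}\label{eq:bound1}
\E\avg{R_m}\lesssim2^{-L}+\frac1{N_{l_0}}+\frac1\sigma\sum_{l=l_0+1}^L\frac{2^{-l}}{N_l}.
\end{equation}
Second, $R_m\le\D_{1/6}(\tilde J,J)+\max_{\net_m}|\hat J_m-\tilde J|$.
The set $\net_m$ has bounded size and is independent of the fresh samples.
For every single $p$, Eq.~\eqref{eq:split} and Lemma~\ref{lem:coarse} therefore give
\begin{equation}\label{eq:bound2}
\E[R_m]\lesssim2^{-L}+\frac1{N_{l_0}}+\sum_{l=l_0+1}^L\frac{2^{-l}}{\sqrt{N_l}}.
\end{equation}

\subsection{Hierarchy selection and total cost}\label{sec:hierarchy}

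\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $\delta\in(0,1]$ be a tolerance.
We take $(\beta,s)=(1,\sigma)$ when using Eq.~\eqref{eq:bound1}, and $(\beta,s)=(2,\sqrt\delta)$ when using Eq.~\eqref{eq:bound2}.
Set $l_0=\lceil\log_2(1/s)\rceil$, $L=\max\{l_0,\lceil\log_2(1/\delta)\rceil\}$, $n=L-l_0$ and
\[
N_{l_0+k}=\big\lceil A\,\delta^{-1}2^{-k(\beta+\gamma)/2}\big\rceil\quad(0\le k\le n),\qquad
A=\Big(\sum_{k=0}^n2^{k(\gamma-\beta)/(2\beta)}\Big)^\beta.
\]
Each of the three terms in the chosen bound is then at most $\delta$.
The cost of the iteration is at most a constant times
\[
\sum_{l=l_0}^LN_l2^{\gamma l}\lesssim2^{\gamma L}+\delta^{-1}s^{-\gamma}
\begin{cases}1,&\gamma<\beta,\\(n+1)^{\beta+1},&\gamma=\beta,\\2^{n(\gamma-\beta)},&\gamma>\beta.\end{cases}
\]
Inserting the two choices of $s$ gives the following orders:
\begin{equation}\label{eq:costs}
\begin{array}{c|ccc}
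 &\gamma<\beta&\gamma=\beta&\gamma>\beta\\\hline
\beta=1&\delta^{-1}\sigma^{-\gamma}&C_\sigma\delta^{-1}\log^2(2/\delta)&C_\sigma\delta^{-\gamma}\\
\beta=2&\delta^{-1-\gamma/2}&\delta^{-2}\log^3(2/\delta)&\delta^{-\gamma}
\end{array}
\end{equation}

At iteration $m$ we use $\delta_m=c_0t_m2^{-(M-m)/2}$, with $c_0\le1/t_0$.
Markov's inequality gives
\[
\sum_{m<M}\avg{\Prob(R_m>t_m/32)}\lesssim c_0\sum_{m<M}2^{-(M-m)/2}\lesssim c_0.
\]
The left-hand side is at most $\frac1{10}$ if $c_0=c_0(d,\alpha,\kappa,\gamma)$ is small enough.
By Lemma~\ref{lem:algorithm}, the algorithm then has the required accuracy.

Since $\delta_m\asymp\epsilon^22^{(M-m)/2}$, the costs are summable as a geometric series.
The total is given by Eq.~\eqref{eq:costs} with $\delta=\epsilon^2$.
The first row proves (iii) and the second proves (iv).
For (ii), we use the first row if $\sigma>\epsilon$ and the second otherwise.
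\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:main}(i) by Le Cam's two-point method \cite{Tsy}, using three pairs of models.
Each model consists of $Q$ and a coarse version $\bar Q$ with $\supn{\bar Q-Q}\le h$.
We set $Q_l=\bar Q$ if $2^{-l}\ge h$, and $Q_l=Q$ otherwise.
The models depend only on the first coordinate $x$ of $z$, so the other coordinates of $z^*$ equal those of $r$.
We write $\bar r$ and $\bar a$ for the midpoints of the ranges of $r_1$ and $a$ over the window.
Throughout, $\epsilon$ is small in terms of $\alpha$ and $\kappa$, and Assumption~\ref{as:convex} then holds by inspection.

\begin{lemma}\label{lem:testing}
Consider two such models with the same $h$ and the same law of $\bar Q$.
Suppose that their optimal designs are more than $2\epsilon$ apart on at least half of the window.
Then $\Comp(\epsilon,\win)\ge h^{-\gamma}$.
If, in addition, the two conditional laws of $Q$ given $\bar Q$ always have Kullback--Leibler divergence at most $\nu$, then $\Comp(\epsilon,\win)\ge h^{-\gamma}/(2\nu)$.
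\end{lemma}
\begin{proof}
Take an admissible algorithm with budget $T$.
We reveal all the functions $\bar Q(\cdot,\omega_i)$ for free.
We also reveal the whole function $Q(\cdot,\omega_i)$ when scenario $i$ is first queried at a level with $2^{-l}<h$.
This happens for at most $n=\lfloor Th^\gamma\rfloor$ scenarios.

Let $\mathrm{TV}$ be the supremum over $p$ of the total variation distance between the two laws of the output.
Where the optimal designs are more than $2\epsilon$ apart, the two failure probabilities sum to at least $1-\mathrm{TV}$.
Hence $\frac12(1-\mathrm{TV})\le\frac15$, or $\mathrm{TV}\ge\frac35$.
This forces $n\ge1$.
The chain rule bounds the divergence between the two records of observations by $n\nu$.
Pinsker's inequality then gives $n\nu\ge2(\frac35)^2>\frac12$.
\end{proof}

\subsection{Narrow window for the reference design}

Let $h=\sigma_z/4+\epsilon/\alpha$, and let the two models correspond to $\xi=\pm16\kappa\epsilon/\alpha$.
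With probability $1-2\alpha$, set $Q=\bar Q=0$.
For each pair of signs $\iota,\zeta$, set
\[
Q=\iota h+\zeta\,\frac{x-\bar r}4,\qquad\bar Q=\zeta\,\frac{x-\bar r}4\qquad\text{with probability }\frac\alpha2(1+\xi\iota\zeta).
\]
The law of $\bar Q$ does not depend on $\xi$.
Given $\zeta$, the sign $\iota$ has mean $\xi\zeta$, so $\nu\lesssim\epsilon^2$.

For $|x-\bar r|<4h$, the non-zero values of $Q$ have the sign of $\iota$.
Each sign has probability $\alpha\le\min(a,\tau)$, so on this interval
\[
c_\tau=\frac\alpha a\Big(h+\xi\,\frac{x-\bar r}4\Big).
\]
The stationary points $x=r_1\mp2\epsilon/a$ of the penalised objectives lie in this interval and in $[-1,1]$.
By convexity they are the minimisers, and they are at least $4\epsilon$ apart.
Lemma~\ref{lem:testing} gives
\begin{equation}\label{eq:lowerz}
\Comp(\epsilon,\win)\gtrsim\epsilon^{-2}\max(\sigma_z,\epsilon)^{-\gamma}.
\end{equation}

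\subsection{Narrow window for the significance}

We next prove that
\begin{equation}\label{eq:lowertau}
\Comp(\epsilon,\win)\gtrsim\epsilon^{-2}\max(\sigma_\tau,\epsilon)^{-\gamma}.
\end{equation}
The models must now be hard for most reference designs at once.
We arrange that the quantile is a sawtooth function of the design.
A small transfer of probability across it then changes the slope of the CVaR almost everywhere.

Put
\[
b=\frac{\min(\kappa,1)}4,\qquad\xi_0=\frac{4\kappa\epsilon}b,\qquad n=\Big\lfloor\frac\alpha{24\max(\sigma_\tau,\xi_0)}\Big\rfloor.
\]
If $n\sigma_z<1$, then $\sigma_z<2/(n+1)\lesssim\max(\sigma_\tau,\epsilon)$, and Eq.~\eqref{eq:lowertau} follows from Eq.~\eqref{eq:lowerz}.
Otherwise, let $h=1/n$ and $\mu=\alpha h/6$.
Then
\[
h\le\sigma_z,\qquad h\lesssim\max(\sigma_\tau,\epsilon),\qquad\mu\ge4\max(\sigma_\tau,\xi_0).
\]

The two models correspond to $\xi=\pm\xi_0$.
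Each of the functions $Q=\bar Q=\pm b(x-kh)$, with $k\in\mathbb Z$ and $|k|\le n$, has probability $\mu$.
In the two remaining scenarios $\bar Q=0$, and
\begin{align*}
Q&=bh&&\text{with probability }\bar a+\mu/2+\xi-(2n+1)\mu,\\
Q&=-bh&&\text{with probability }1-\bar a-\mu/2-\xi-(2n+1)\mu.
\end{align*}
Both probabilities are at least $\alpha/3$, and their sum does not depend on $\xi$.
Thus $\bar Q$ has the same law in the two models, and $\nu\lesssim\epsilon^2$.

Let $x\in[-1,1]\setminus\frac h2\mathbb Z$.
The positive values of $Q$ have total probability $a+m$, where $m=\bar a-a+\mu/2+\xi\in[0,\mu]$.
The smallest of them is $b\dist(x,h\mathbb Z)$, and it has probability $\mu$.
Therefore
\[
a\,c_\tau=\text{const}+\mu b\sum_{|k|\le n}|x-kh|-mb\dist(x,h\mathbb Z).
\]
On each cell of the grid $\frac h2\mathbb Z$, the CVaR is affine.
Denote its slopes in the two models by $2\kappa g_+$ and $2\kappa g_-$.
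The formula shows that
\[
|g_\pm|\le\frac18,\qquad|g_+-g_-|=\frac{b\xi_0}{\kappa a}\in\Big[4\epsilon,\frac h{24}\Big],
\]
and that each of $g_\pm$ increases by at most $b\mu/(\kappa a)\le h/24$ from one cell to the next.

Fix $\tau$, and call $r_1$ good if both $r_1-g_+$ and $r_1-g_-$ lie in the interior of the cell that defines $g_\pm$.
These two points are then the minimisers, and they are at least $4\epsilon$ apart.
Each cell contributes an interval of good values of length at least $h/3$.
Consecutive good intervals are separated by gaps of length at most $h/12$, and intervals and gaps together cover $[-\frac12,\frac12]$.
Within a range of length $\sigma_z\ge h$, the gaps have total length at most $(3\sigma_z/h+1)h/12\le\sigma_z/3$.
Lemma~\ref{lem:testing} now gives Eq.~\eqref{eq:lowertau}.

\subsection{Accuracy required on the finest level}

It remains to show that at least one sample of accuracy $O(\epsilon^2)$ is needed.
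Arguments with models that no coarse query can separate are also used in \cite{PJ}.

Let $\lambda=64(2\kappa+1)\epsilon/\alpha$, $h=\lambda^2/4$ and $x_0=\kappa\bar r/(\kappa+\frac18)$.
With probability $1-\alpha$, set $Q=\bar Q=x^2/8$.
With probability $\alpha$, set
\[
\bar Q=\frac{x^2}8+\frac{\lambda^2}8\sin\frac{x-x_0}\lambda,\qquad Q=\bar Q\pm h,
\]
where the sign specifies the model.
This scenario is below the other one for all $x$ in the minus model, and above it in the plus model.
Hence
\[
c_\tau^-=\frac{x^2}8,\qquad c_\tau^+=\frac{x^2}8+\frac\alpha a\Big(h+\frac{\lambda^2}8\sin\frac{x-x_0}\lambda\Big).
\]

The minimiser of the minus model is $x_-=\kappa r_1/(\kappa+\frac18)$.
Since $|\cos|\ge\frac12$ on at least half of every interval centred at zero, we have $|\cos((x_--x_0)/\lambda)|\ge\frac12$ on at least half of the window.
There, the derivative at $x_-$ of the penalised objective of the plus model has modulus at least $\alpha\lambda/16=4(2\kappa+1)\epsilon$.
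Its second derivative is bounded by $2\kappa+1$, so its minimiser is more than $3\epsilon$ from $x_-$.
Lemma~\ref{lem:testing} gives $\Comp(\epsilon,\win)\ge h^{-\gamma}\gtrsim\epsilon^{-2\gamma}$.
Together with Eqs.~\eqref{eq:lowerz} and~\eqref{eq:lowertau}, this proves Theorem~\ref{thm:main}(i).\qed

\paragraph{Remark 4.}
In all three pairs, $Q$ is smooth in $z$ and every level returns the exact sensitivity $\nabla_zQ$.
We may also add to $Q$ and $\bar Q$ the same independent variable, uniform on $[-\kappa\epsilon^2/16,\kappa\epsilon^2/16]$, and reveal it to the algorithm.
By Eq.~\eqref{eq:growth}, this moves each minimiser by at most $\epsilon/4$, and the proofs still apply.
The lower bounds thus persist for smooth models that have a density at every design, as in \cite[Assumption~1]{GN}, as long as no uniform bound on the density is imposed.

\section{Conclusions}

We asked whether generic values of the significance and the reference design can replace a density in MLMC minimisation of the CVaR.
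For $\gamma<1$ they give the canonical total cost $\epsilon^{-2}$, and the exact price of a window of width $\sigma\ge\epsilon$ is a factor $\sigma^{-\gamma}$.
For every $\gamma<2$, averaging over both parameters improves the exponent, while averaging over one alone does not.
The canonical cost is lost beyond $\gamma=1$, although for a mean it persists up to $\gamma=2$.

Some questions remain.
We have not determined the logarithmic factors in the two critical cases, nor the exact dependence on $\sigma>\epsilon$ when $1\le\gamma\le2$.
The bound in Theorem~\ref{thm:gap} is linear in $d$, but Algorithm~1 evaluates a number of designs that grows at least exponentially in $d$, so it serves to establish the complexity and is not intended for practical use.
We do not know whether a gradient-based method, such as that of \cite{GN}, attains the same cost for generic parameters.

\appendix
\section{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}

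We use two standard facts, in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm and $C$ is an absolute constant.
\begin{enumerate}
\item[(F1)] Let $(Y^{(i)},\chi^{(i)})$, $i\le N$, be independent copies of $(Y,\chi)\in\R^2\times[-1,1]$. The supremum over open half-planes $P$ of $|N^{-1}\sum_i\chi^{(i)}\ind_{Y^{(i)}\in P}-\E[\chi\ind_{Y\in P}]|$ has $\psi_2$ norm at most $CN^{-1/2}$. This follows from the maximal inequality for Vapnik--Chervonenkis classes \cite[Sections~2.6 and~2.14]{VW} and the bounded differences inequality.
\item[(F2)] Let $X$ be a continuous process on a subset of a ball of radius $R$ in $\R^d$, with $\|X(z)-X(z')\|_{\psi_2}\le b|z-z'|$. Then $\sup_{z,z'}|X(z)-X(z')|$ has $\psi_2$ norm at most $Cb\sqrt d\,R$. This is Dudley's inequality \cite[Theorem~8.1.6]{Ver}.
\end{enumerate}
We also use the identity
\begin{equation}\label{eq:ramp}
(Y_1-\theta)^+-(Y_0-\theta)^+=(Y_1-Y_0)\int_0^1\ind_{(1-s)Y_0+sY_1>\theta}\,ds.
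\end{equation}
The second bound of the lemma follows from Eq.~\eqref{eq:ramp} and (F1), with $Y=(Q_{l-1}(z),Q_l(z))$ and $\chi=2^l(Y_1-Y_0)/3$.

For the first bound, write $W=W_{l_0}$, $N=N_{l_0}$ and $X=a(\tilde J-J)$.
We begin with the increments of $X$.
Fix $z_0,z_1\in Z$ at distance $\delta>0$, and let $Y=(Q_{l_0}(z_0),Q_{l_0}(z_1))$.
Let $\xi$ be the larger of the suprema in (F1) for $\chi=1$ and for $\chi=(Y_1-Y_0)/\delta$.
Then each $W(\cdot,z_i)$ is $\xi$-Lipschitz on $\R$, and Eq.~\eqref{eq:ramp} gives $|W(\theta,z_1)-W(\theta,z_0)|\le\xi\delta$ for all $\theta$.

For $b\in[0,1]$, define
\[
\varphi_i(\theta;b)=b\theta+\E[(Q(z_i)-\theta)^+],\qquad T_i(b)=\min_{\theta\in\R}\varphi_i(\theta;b)=\int_{1-b}^1q_s(z_i)\,ds.
\]
Since $|Q(z_1)-Q(z_0)|\le\delta$, the quantiles differ by at most $\delta$, so $T_1-T_0$ is $\delta$-Lipschitz.
Moreover,
\[
X(z_i)=\min_{\theta\in\R}\big[\varphi_i(\theta;a)+W(\theta,z_i)\big]-T_i(a).
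\]
The minimum may be taken over $\R$ because the bracket has slope $a-1$ to the left of $\Theta$ and slope $a$ to its right.

Let $\theta_0$ attain the minimum for $i=0$.
The subdifferential of $\varphi_0(\cdot;a)$ at $\theta_0$ meets $[-\xi,\xi]$.
Hence there is $b$ with
\[
|b-a|\le\xi,\qquad\Prob(Q(z_0)>\theta_0)\le b\le\Prob(Q(z_0)\ge\theta_0),
\]
and $\theta_0$ minimises $\varphi_0(\cdot;b)$.
It follows that $\Prob(Q(z_1)>\theta_0+\delta)\le b\le\Prob(Q(z_1)\ge\theta_0-\delta)$.
The convex function $\varphi_1(\cdot;b)$ therefore has a minimiser $\theta_1$ with $|\theta_1-\theta_0|\le\delta$.
Using $\theta_1$ as a competitor for $i=1$, we obtain
\begin{align*}
X(z_1)-X(z_0)&\le(T_1-T_0)(b)-(T_1-T_0)(a)+(a-b)(\theta_1-\theta_0)\\
&\quad+W(\theta_1,z_1)-W(\theta_0,z_0)\ \le\ 4\xi\delta.
\end{align*}
Exchanging $z_0$ and $z_1$ and using (F1) gives $\|X(z_1)-X(z_0)\|_{\psi_2}\lesssim N^{-1/2}|z_1-z_0|$.

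Let $\Xi_k$ be the supremum of $|X(z)-X(z^*)|/a$ over $z\in Z$ with $|z-z^*|\le2^kN^{-1/2}$.
By (F2), $\E[\Xi_k^3]\lesssim8^kN^{-3}$.
By Eq.~\eqref{eq:growth},
\[
\D_{1/6}(\tilde J,J)\le\max_{z\in Z}\Big(\frac{|X(z)-X(z^*)|}a-\frac\kappa6|z-z^*|^2\Big)\le\Xi_0+\sum_{k\ge1}\Big(\Xi_k-\frac{\kappa\,4^{k-1}}{6N}\Big)^+.
\]
Since $(x-y)^+\le x^3/y^2$ for $x\ge0$ and $y>0$, the expectation of the right-hand side is $\lesssim N^{-1}\sum_{k\ge0}2^{-k}\lesssim N^{-1}$.\qed

\end{document}
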